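# Additive nonparametric models with a drifting unit root regressor: separating deterministic from stochastic trends

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies an additive nonparametric regression on time, a stationary covariate and the stochastic part of an integrated series whose deterministic trend is unknown. Removing the trend beforehand can fail completely: with an integrable link, kernel regression on the detrended series converges to zero. We estimate the trend and the link jointly. We assume strictly exogenous sub-Gaussian errors, a local density condition on the regressors, known smoothness orders that are not too low, and a Lipschitz link that need not be integrable. For a polynomial trend and a link of smoothness $s>1$, the minimax rate at a point is $(\log n/\sqrt n)^{s/(2s+1)}$, so the unknown trend costs exactly a logarithm. For a time-varying drift of smoothness $\alpha$ we find the minimax exponent, which stops improving at $s=2\alpha+3$. A polynomial trend can be separated from the stochastic trend if and only if the link is nonlinear. The whole stochastic trend is then recovered with error $O_P(n^{-1/4}\sqrt{\log n})$, while for a linear link an error of order $\sqrt n$ is unavoidable. The negative results are proved in a Gaussian submodel.

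**Key words:** Additive nonparametric models, detrending, drift, local time, minimax rate, nonlinear cointegration, unit root process

**JEL Classification Numbers:** C13; C14; C22.

## 1 Introduction

This paper is concerned with nonparametric regression on an integrated series that also has a deterministic trend. Output, consumption and share prices all drift, so the situation is common. A random walk with drift visits a bounded set only finitely often, which rules out local estimation of a function of its level. One therefore relates the stochastic parts of the series. In a linear regression this is harmless, since by Frisch and Waugh [10] one may either detrend first or include time as a regressor. We ask what happens when the regression function is unknown.

The theory of nonlinear cointegration rests on recurrence. Park and Phillips [17] and Chang et al. [4] treat parametric models, and Karlsen et al. [13], Wang and Phillips [23] and Duffy [9] treat kernel estimators. Lin and Reuvers [15] add power law trends to a cointegrating polynomial regression, and Dong et al. [7] let time enter a nonparametric function together with a unit root process. In these papers the recurrent regressor is observed. Dong et al. [5] estimate an integrable link of an unknown combination of driftless unit root processes. Theories of generated regressors, such as Mammen et al. [16], need a consistent first stage, which detrending does not supply. Indeed, Phillips [19] shows how closely a stochastic trend can be imitated by deterministic functions.

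The closest study is Dong and Linton [6], who consider the sum of a smooth trend, a function of a stationary variable and an integrable function of a driftless unit root process. The share prices in their application drift. They subtract $t(X_n-X_0)/n$ from the regressor and describe the estimated slope as super-consistent. Its error, however, has exact order $n^{-1/2}$, so the error in the detrended series has order $\sqrt n$, as large as the series itself.

We therefore consider the model

$$X_t=\tau(t)+x_t,\qquad y_t=\beta(t)+g(z_t)+m(x_t)+e_t,\qquad t=1,\dots,n. \tag{1.1}$$

Only $(y_t,X_t,z_t)$ is observed. The integrated process $x_t$ is latent, and $\tau,\beta,g,m$ are unknown. The trend $\tau$ is a polynomial or the accumulation of a smooth drift. The link $m$ is Lipschitz and has smoothness $s>1$. To our knowledge, no earlier result provides a consistent estimator of $m$ in this model.

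Under the assumptions of Section 2, our findings are as follows. The negative statements are proved for Gaussian data.

1. Prior detrending is invalid. For integrable $m$, the usual kernel estimator converges to zero.
2. The link can nevertheless be estimated, uniformly over a class that contains linear, nearly linear and strongly nonlinear functions. For polynomial trends we obtain the exact minimax rate, which exceeds the usual rate for an observed unit root regressor by a logarithmic factor. For a smooth drift we obtain the minimax exponent.
3. Nonlinearity separates the two kinds of trend. For every fixed nonlinear link, a constant drift is estimated at rate $n^{-5/4}\sqrt{\log n}$, and $x_1,\dots,x_n$ are recovered with uniformly vanishing error. For a linear link the rate $n^{-1/2}$ cannot be improved.

The reason for the last finding is that a bend in $m$ serves as a landmark. Each time $x_t$ passes it, the response marks the passage, and these marks trace out $\tau$. The difficulty is that the landmark is unknown, may be arbitrarily faint, and may be one of infinitely many.

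Our estimator inverts tests between convex sets of mean vectors. This device comes from Donoho [8], Cai and Low [3] and Juditsky and Nemirovski [12], and its minimum distance form from Yatracos [24]. It reduces the problem to a geometric question: how different can two links be if, with different trends, they give nearly the same means along the observed path? The answer, in Lemmas A.2 and A.5, is the main technical contribution.

Section 2 gives the assumptions and the estimator, Section 3 the asymptotic theory, and Section 4 concludes. Appendix A states the lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

Throughout, $c$ and $C$ are positive constants that may change between appearances, and $\|\cdot\|$ is the Euclidean norm. For $a>0$, $[f]_a$ is the Hölder constant of order $a-k$ of $f^{(k)}$, where $k=\lceil a\rceil-1$.

## 2 Assumptions and estimation procedure

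### 2.1 Assumptions

**Assumption A**

A.1 $(x_t,z_t)$ is adapted to a filtration $(\mathcal F_t)$, $x_0=0$, and $\max_{t\le k}|x_t|=O_P(\sqrt k)$.

A.2 There is an adapted random walk $S_t=\xi_1+\dots+\xi_t$. The $\xi_t$ are i.i.d. with a density, mean zero and all moments finite, and $\xi_t$ is independent of $\mathcal F_{t-1}$.

A.3 There are $c_0>0$, integers $1\le q\le(\log n)^C$ and events $\Omega_t\in\mathcal F_t$ with $\mathbb P(\bigcap_{t\le n}\Omega_t)\to1$ such that, on $\Omega_t$,

$$\mathbb P(x_{t+q}-S_t\in J,\ z_{t+q}\in J'\mid\mathcal F_t)\ge c_0|J||J'|/\sqrt q$$

for all intervals $J\subset[-c_0\sqrt q,c_0\sqrt q]$ and $J'\subset[0,1]$.

Condition A.3 holds with $q=1$ when $x_t=S_t$, the density of $\xi_t$ is bounded below near zero, and $z_t$ is an independent i.i.d. sequence with density bounded below on $[0,1]$.

Assumption A also holds when $(x_t-x_{t-1},z_t)$ is a stationary causal Gaussian VARMA process, $z_t$ is nondegenerate, and the increments have mean zero and positive long-run variance. Take $S_t$ from the Beveridge–Nelson decomposition and $q=\lceil\log^2n\rceil$. Given $\mathcal F_t$, the vector $((x_{t+q}-S_t)/\sqrt q,z_{t+q})$ is normal. Its covariance matrix has a nonsingular limit, and its mean is bounded over $t\le n$ with probability tending to one. Thus the regressors may share infinitely many innovations, as in Example 2 of [6].

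**Assumption B** For a known $\sigma$ and every $\mathbf a\in\mathbb R^n$,

$$\mathbb E[\exp(\mathbf a^\intercal e)\mid(x_t,z_t)_{t\le n}]\le\exp(\sigma^2\|\mathbf a\|^2/2).$$

This permits heteroscedasticity and serial correlation. It also imposes strict exogeneity and light tails, which [6] does not require.

**Assumption C** The constants below are known.

C.1 $\tau$ belongs to one of the following classes $\mathcal T$.

- (P) Polynomials of degree at most $p\ge1$ that vanish at zero. We put $\kappa=0$.
- (S) Functions $\tau(t)=\int_0^t\mu(r/n)\,dr$ with $[\mu]_\alpha\le L$ on $[0,1]$, where $\alpha>0$. We put $p=\lceil\alpha\rceil$ and $\kappa=1/(1+\alpha)$.

C.2 $\beta(t)=\beta_1(t)+\beta_2(t/n)$ with $\beta_1\in\mathcal T$ and $[\beta_2]_{1/2}\le L$. Also $[g]_{s_g}\le L$ on $[0,1]$.

C.3 $m(0)=0$, $\sup|m'|\le L$ and $[m]_s\le L$ on $\mathbb R$, where $s>1$.

C.4 $1/\bar s+1/s_g<1$, where $\bar s=s$ in case (P) and $\bar s=\min(s,2\alpha+3)$ in case (S).

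The drifts of both series may be arbitrarily large. The conditions $\tau(0)=m(0)=0$ are normalizations, so that $m(u)$ is the effect of a stochastic displacement $u$ from the starting level. We write $\theta=(\tau,\beta,g,m)$, denote the parameter space by $\Theta$, and use $\theta_0$ for the true value where a distinction is needed.

By the *Gaussian case* we mean that $x_t$ is a standard Gaussian random walk, $e_t$ is i.i.d. $N(0,\sigma^2)$, $z_t$ is i.i.d. uniform on $[0,1]$, and the three are independent.

### 2.2 Estimation procedure

In case (S), suppose that $s<2\alpha+3$. If this fails, replace $s$ by a number slightly below $2\alpha+3$ and enlarge $L$. Define

$$h=\Big(\frac{\log^2n}{n^{1-\kappa}}\Big)^{1/(4s+2+\kappa)},\qquad \delta_n=h^s,\qquad \ell=\lfloor n^{1-\kappa}h^\kappa\rfloor. \tag{2.1}$$

Then $\sqrt\ell\,h\,\delta_n^2\asymp\log n$. In case (P), $\ell=n$. In case (S), $\ell(\ell/n)^\alpha$ is at most $h$ and has the same order.

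We use the observations with $t\le\ell$ and $z_t\in[0,1]$. Let $y$ be the vector of their responses, and let $F_\theta$ have entries $\beta(t)+g(z_t)+m(X_t-\tau(t))$.

Let $P_\tau$ be the Taylor polynomial of $\tau$ at zero of degree $p$, written in powers of $t/\ell$, with coefficients rounded to multiples of $n^{-2}$. On $[0,\ell]$,

$$|\tau(t)-P_\tau(t)|\le\varrho(t):=Lt(t/n)^\alpha+pn^{-2},\qquad |\tau'-P_\tau'|\le Ch/\ell. \tag{2.2}$$

The first term of $\varrho$ is absent in case (P).

Consider the parameters with $R(\theta):=\max_{t\le\ell}|X_t-\tau(t)|\le n$. For each $u\in\mathcal U=n^{-1}\mathbb Z\cap[-n,n]$, give $\theta$ the *label*

$$\big(P_\tau,\ u,\ \lfloor nm(u)\rfloor,\ \lfloor nm(2u)\rfloor\big).$$

There are at most $n^C$ labels. For each label, form the convex hull of the vectors $F_\theta$ that carry it.

If two hulls are at distance $d>0$, there is a unit vector $\mathbf a$ such that $\mathbf a^\intercal(F-\tilde F)\ge d$ for all $F$ in the first and $\tilde F$ in the second. It is the direction of the point of least norm in the closure of their difference. Let $\mathcal A$ collect these vectors, and put

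$$\widehat\Theta=\Big\{\theta:\ R(\theta)\le n,\ \ \max_{\mathbf a\in\mathcal A}|\mathbf a^\intercal(y-F_\theta)|\le\sigma\sqrt{2\log(2n(1+|\mathcal A|))}\Big\}. \tag{2.3}$$

Let $\widehat\Theta_B=\{\theta\in\widehat\Theta:R(\theta)\le B\sqrt\ell\}$. The estimator $\widehat\theta=(\widehat\tau,\widehat\beta,\widehat g,\widehat m)$ is any member of $\widehat\Theta$ that minimizes $R$ to within one, and is zero if $\widehat\Theta$ is empty. Our bounds hold for all such choices simultaneously.

## 3 Asymptotic theory

### 3.1 Prior detrending

Let $\mathcal K\ge0$ be Lipschitz, supported in $[-1,1]$ and positive at zero. For a regressor sequence $v=(v_t)$ and a bandwidth $h_0$, write

$$\check m(u;v)=\sum_t\mathcal K\Big(\frac{v_t-u}{h_0}\Big)y_t\Big/\sum_t\mathcal K\Big(\frac{v_t-u}{h_0}\Big).$$

**Proposition 3.1.** *In the Gaussian case, let $\tau(t)=\mu t$ and $\beta=g=0$, and let $m$ be integrable. Put $\check x_t=X_t-tX_n/n$. If $h_0\to0$ and $h_0\sqrt n\to\infty$, then $\check m(u;\check x)\to_P0$ for every $u$.*

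Thus detrending can erase a relation that is present.

### 3.2 Estimation of the link

**Theorem 3.1.** *Suppose that Assumptions A–C hold, with $s<2\alpha+3$ in case (S). For all $A,B,\nu>0$ there is $C$ such that, for all large $n$ and every $\theta_0\in\Theta$,*

$$\mathbb P(\theta_0\in\widehat\Theta_B)\ge\mathbb P\big(\max_{t\le\ell}|x_t|\le B\sqrt\ell\big)-1/n,$$

*and, with probability at least $1-\nu$,*

$$\sup_{\theta\in\widehat\Theta_B}\ \sup_{|u|\le A}|m(u)-m_0(u)|\le C\delta_n.$$

*In particular, $\sup_{|u|\le A}|\widehat m(u)-m_0(u)|=O_P(\delta_n)$ uniformly over $\Theta$.*

The theorem gives an estimator and a uniformly valid confidence band. It needs no lower bound on the nonlinearity of $m_0$, so it holds even where the trend cannot be estimated.

**Theorem 3.2.** *Consider the Gaussian case and fix $u\ne0$. There is $c>0$ such that every estimator $\tilde m(u)$ satisfies*

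$$\liminf_{n}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\big(|\tilde m(u)-m(u)|\ge c\,\underline\delta_n\big)\ge1/3,$$

*where*

1. *$\underline\delta_n=\delta_n$ in case (P);*
2. *$\underline\delta_n=\delta_n/\log n$ in case (S) with $s<2\alpha+3$;*
3. *$\underline\delta_n=n^{-\alpha/(4\alpha+5)}$ in case (S), for every $s$.*

For polynomial trends the minimax rate is therefore exactly $(\log n/\sqrt n)^{s/(2s+1)}$. The usual pointwise rate with an observed unit root regressor is $(1/\sqrt n)^{s/(2s+1)}$.

For a smooth drift, the minimax exponent of $1/n$ is

$$\frac{\bar s\,\alpha}{(4\bar s+2)(1+\alpha)+1},\qquad \bar s=\min(s,2\alpha+3). \tag{3.1}$$

The two bounds differ by a factor $\log n$ when $s<2\alpha+3$. For larger $s$ they differ by an arbitrarily small power of $n$, as is seen by applying Theorem 3.1 with smoothness close to $2\alpha+3$.

Parts 1 and 2 are proved by showing that $m=0$ cannot be distinguished from a single bump. They are therefore not an effect of the normalization $\tau(0)=0$.

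### 3.3 Estimation of the trend

Define

$$\ell_1=\lfloor n^{4(1-\kappa)/(4+\kappa)}\rfloor\le\ell,\qquad \ell_0=\lfloor n^{2(1-\kappa)/(2-\kappa)}\rfloor.$$

Both equal $n$ in case (P).

**Theorem 3.3.** *Suppose that Assumptions A–C hold, and fix the link $m_0$.*

1. *If $m_0$ is not linear, then, uniformly over the other parameters,*

$$\sup_{t\le\ell_1}|\widehat\tau(t)-\tau_0(t)|=O_P\big(\ell_1^{-1/4}\sqrt{\log n}\big),\qquad |\widehat\tau'(0)-\tau_0'(0)|=O_P\big(\ell_1^{-5/4}\sqrt{\log n}\big).$$

2. *In the Gaussian case, suppose that $m_0'$ differs from a constant by a square integrable function. Every estimator, even one that knows $m_0$, has errors of at least $c\ell_1^{-1/4}$ and $c\ell_1^{-5/4}$ in these two problems, with probability at least $1/3$, for some $(\tau,\beta)$.*

3. *In the Gaussian case with $m_0$ linear, the same holds with $c\ell_0^{1/2}$ for the trend on $[0,\ell_0]$ and $c\ell_0^{-1/2}$ for $\tau'(0)$.*

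In case (P), the series $\widehat x_t=X_t-\widehat\tau(t)$ thus recovers the entire stochastic trend whenever the link is nonlinear. The nonlinearity may be confined to an arbitrarily short interval.

In case (S), nonlinearity improves the rate for the drift $\mu(0)$ from $n^{-\alpha/(2\alpha+1)}$ to $n^{-5\alpha/(4\alpha+5)}\sqrt{\log n}$. Once $\alpha>5/6$, this is faster than a *constant* drift can be estimated from $X$ alone.

Our detrended series repairs the estimator of Proposition 3.1.

**Corollary 3.1.** *In the Gaussian case with trends (P), let $\beta=g=0$, and let $m$ satisfy Assumption C and be nonlinear. If $n^{-1/4}\log^2n\le h_0\le\log^{-2}n$, then*

$$\check m(u;\widehat x)-\check m(u;x)=o_P\big((h_0\sqrt n)^{-1/2}\big).$$

The limit theory of [23] for an observed regressor then carries over unchanged.

## 4 Conclusion and extension

A regressor in a nonparametric cointegrating regression cannot in general be detrended on its own. Joint estimation restores consistency. For polynomial trends it costs exactly a logarithm in the worst case, and under any fixed nonlinear link it recovers the stochastic trend itself.

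Several questions remain. We have treated $\beta$ and $g$ as nuisance functions and have not allowed feedback from the errors to the regressors. The procedure uses known smoothness constants, and we do not claim that it is efficient to compute. We have not closed the gaps noted after Theorem 3.2 for a smooth drift, or the factor $\sqrt{\log n}$ in Theorem 3.3.

## A Lemmas

All statements are for large $n$. A *resolution* is a triple $(\varepsilon,b,V)$, with $b\le n$ an integer, such that for some fixed $c>0$

$$n^{-1}\le\varepsilon\le n^{-c},\qquad n^c\le V\le n^{-c}\sqrt b,\qquad \sqrt b\,\varepsilon^{1/s+1/s_g}\ge n^c. \tag{A.1}$$

A *cell* is a time interval $(jb,(j+1)b]$. Partition $\mathbb R$ into intervals of length $\varepsilon^{1/s}$, and $[0,1]$ into $\lceil\varepsilon^{-1/s_g}\rceil$ equal intervals. A *box* in $(t,x,z)$ space is the product of a cell and one interval from each partition. Dividing each side into $K$ equal parts gives $K^3$ *sub-boxes*.

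By Markov's inequality for polynomials, we can fix $K$ with the following property. Every polynomial of degree at most $p\lceil s\rceil+\lceil s_g\rceil$ has, throughout some sub-box, absolute value at least half its supremum over the box.

Also partition $\mathbb R$ into *grid intervals* of length $c_0/4$. A cell is *full at level $a$* if, during each of its $2K$ equal parts, $S$ visits every grid interval that meets $[a-3V,a+3V]$ at least $c_1\sqrt b$ times.

**Lemma A.1.** *Under Assumption A, the constant $c_1>0$ can be chosen so that the following hold.*

1. *If $S$ is within $\sqrt b$ of $a$ at the start of a cell, the conditional probability that the cell is full at level $a$ is at least $c_1$.*
2. *With probability tending to one, the following is true for every cell in $[0,n]$ that is full at a level $|a|\le n$. In every box over that cell that meets $\{|x-a|\le2V\}$, each sub-box contains at least $c\sqrt b\,\varepsilon^{1/s+1/s_g}$ points $(t,x_t,z_t)$.*

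The next lemma finds many pairs of full cells between which a trend error changes by a prescribed amount.

**Lemma A.2.** *Let Assumption A hold, let $k\le n$, and fix $\eta,\nu\in(0,1)$ and $B'>0$. Let $\mathcal D$ be a nonrandom family of at most $n^C$ polynomials of degree at most $p$, with $\Delta(0)=0$ and $|\Delta'|\le B'/\sqrt k$ on $[0,k]$.*

*For every sufficiently small $r_0$, the following holds with probability at least $1-\nu$. Take any $\Delta\in\mathcal D$, any $r\in\{r_0,r_0/2,\dots\}$ and any $T\in\{4b,8b,\dots\}$ with $T\le r^{1+\eta}k$. Put $w=\sup_{[0,rk]}|\Delta|$.*

1. *There are at least $r^\eta\sqrt{rk/b}$ disjoint pairs of cells in $[0,rk]$, full at level $0$, whose left endpoints $t,t'$ satisfy*

$$r^\eta\,\frac{wT}{rk}\le|\Delta(t')-\Delta(t)|\le6p^2\,\frac{wT}{rk}. \tag{A.2}$$

2. *If also $T\le rk/\log^8n$, the same is true with cells that are full at levels $-\Delta(t)$ and $-\Delta(t')$.*

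Let $\phi$ be an even Schwartz function whose Fourier transform is $1$ on $[-1/2,1/2]$ and $0$ outside $[-1,1]$. Put $\phi_v=v^{-1}\phi(\cdot/v)$ and $\psi_v=\phi_v-\phi_{2v}$. For a large fixed $N_0$, define the Peetre-type norm (see [22])

$$\|f\|_v=\sup_x|f(x)|(1+|x|/v)^{-N_0}.$$

A translation by at most $v$ changes this norm by a factor of at most $2^{N_0}$.

**Lemma A.3.** *Let $f$ be bounded, with spectrum in $[-1/v,1/v]$, and let $|d|\le v$. Then*

$$|d|\,\|f'\|_v\le C\|f(\cdot+d)-f\|_v.$$

*If the spectrum also avoids $(-1/(4v),1/(4v))$, then $\|f\|_v\le Cv\|f'\|_v$.*

The last two lemmas compare two members $\theta_0,\theta$ of $\widehat\Theta_B$, where $\theta_0$ is the true value. Put $\Delta=P_{\tau_0}-P_\tau$. It is $O(\sqrt\ell)$ at the integers in $[0,\ell]$, so

$$|\Delta'|\le B'/\sqrt\ell\quad\text{on }[0,\ell], \tag{A.3}$$

with $B'$ depending on $B$. We take for $\mathcal D$ all polynomials of degree at most $p$ that vanish at zero, satisfy (A.3), and have coefficients in $t/\ell$ that are multiples of $n^{-2}$.

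Fix $u\in\mathcal U$ with $|u|\le A$. By (2.3), the hulls for the labels of $\theta_0$ and $\theta$ at $u$ are at distance at most $C\sqrt{\log n}$. Hence there are finite convex combinations

$$F=\sum_i\pi_iF_{\theta_i},\qquad \tilde F=\sum_i\tilde\pi_iF_{\tilde\theta_i},\qquad \|F-\tilde F\|^2\le C\log n, \tag{A.4}$$

where the $\theta_i$ share the label of $\theta_0$ and the $\tilde\theta_i$ share that of $\theta$. Define

$$G(x)=\sum_i\pi_i\{m_i(x+u)-m_i(x)\},$$

and define $\tilde G$ likewise. The labels give

$$G(0)=m_0(u)+O(1/n),\quad \tilde G(0)=m(u)+O(1/n),\quad G(u)-G(0)=m_0(2u)-2m_0(u)+O(1/n). \tag{A.5}$$

For a cell $I$, let $\mathcal E_I$ be its contribution to $\|F-\tilde F\|^2$. Let $\chi_v$ denote either $\phi_v$ or $\psi_v$, and write $G_v=\chi_v*G$ and $\tilde G_v=\chi_v*\tilde G$. Put $\Lambda_v=1$ for $\phi_v$ and $\Lambda_v=\min(1,v^{s-1})$ for $\psi_v$.

We work on a window $[0,k]$, with $k\le\ell$, and assume

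$$b\le C\varepsilon^2\ell,\qquad b\sup_{[0,k]}|\Delta'|\le C\varepsilon^{1/s},\qquad v\le Vn^{-c},\qquad N_0\ge1/c. \tag{A.6}$$

**Lemma A.4.** *Suppose that (A.6) and the event of Lemma A.1(2) hold. Let $I\subset[0,k]$ be a cell with left endpoint $t$ that is full at level $a$, where $|a|\le n$. If $|a'-a|\le V/4$, then*

$$\|G_v(\cdot+a')-\tilde G_v(\cdot+a'+\Delta(t))\|_v\le C\Big\{\varepsilon+\Lambda_v\varrho(t)+\Big(\frac{\mathcal E_I}{v\sqrt b}\Big)^{1/2}\Big\}.$$

**Lemma A.5.** *Suppose in addition that the event of Lemma A.2 holds. With $r$ and $w$ as there, assume that*

$$T_*:=rk\min\{r^\eta,\ v/(6p^2w)\}\ge4b. \tag{A.7}$$

*Put*

$$\Xi=\varepsilon+\Lambda_v\varrho(rk)+\Big(\frac{\log n}{v\,r^\eta\sqrt{rk}}\Big)^{1/2}.$$

*Then*

$$\min(w,v)\big(\|G_v'\|_v+\|\tilde G_v'\|_v\big)\le Cr^{-2\eta}\,\Xi. \tag{A.8}$$

*If $w\le v$, or if $\chi_v=\psi_v$, then also*

$$|G_v(0)-\tilde G_v(0)|\le Cr^{-2\eta}\,\Xi. \tag{A.9}$$

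Inequality (A.8) says that, at each spatial scale, either the trends agree or both links are nearly linear. Inequality (A.9) says that the links agree in either event.

## B Proof of the main results

**Proof of Theorem 3.1.** The set $\mathcal A$ depends only on $(X,z)$. Assumption B and a union bound therefore give the coverage statement.

Enlarging $B$ if necessary, we may assume that $\theta_0\in\widehat\Theta_B$ with probability at least $1-\nu/3$. Then $\widehat\theta\in\widehat\Theta_{B+1}$, so the last assertion follows from the second.

Take $k=\ell$ and, for small $\zeta>0$,

$$\varepsilon=h^{s+\zeta},\qquad b=\lceil h^{-2s+\zeta}\rceil,\qquad V=h^{-4s/5}. \tag{B.1}$$

Condition C.4 gives (A.1). Since $\sqrt\ell\asymp h^{-2s-1}\log n$, the first two conditions in (A.6) follow from (A.3). We work on the events of Lemmas A.1 and A.2, the latter with $\nu/3$. They depend on neither $\theta_0$ nor $\theta$.

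Choose $\gamma\in[3/2,2)$ with $\gamma>(s-1)\kappa$. This is where $s<2\alpha+3$ is used. Put $v_j=2^jh$, and let $r_j$ be the largest member of $\{r_0,r_0/2,\dots\}$ not exceeding $r_02^{-\gamma j}$. Thus coarser spatial scales use shorter time windows.

Let $j_*$ be the first $j$ with $2^{(1+\gamma)j}\ge\sqrt\ell/h$. Since $3/2\le\gamma<2$,

$$v_{j_*}\to\infty,\qquad v_{j_*}\le Vh^{1/6},\qquad r_{j_*}\asymp v_{j_*}/\sqrt\ell.$$

In particular, the rest of (A.6) holds for all $j\le j_*$.

By (A.3), $w_j:=\sup_{[0,r_j\ell]}|\Delta|\le B'r_j\sqrt\ell$. For $r_0\le1/B'$ this gives $w_{j_*}\le v_{j_*}$. Condition (A.7) holds for small $\eta$, because $r_j\ell v_j/w_j\ge h\sqrt\ell/B'$ and $r_j^{1+\eta}\ell\ge\ell^{(1-\eta)/2}$, and both are much larger than $b$.

Decompose

$$G=(G-\phi_h*G)+\sum_{j<j_*}\psi_{v_j}*G+\phi_{v_{j_*}}*G,$$

and similarly $\tilde G$. The first term is $O(h^s)$ by Taylor's formula, since all moments of $\phi$ of positive order vanish. Inequality (A.9) applies to every other term. Hence

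$$|G(0)-\tilde G(0)|\le C\delta_n+C\sum_{j\le j_*}r_j^{-2\eta}\,\Xi_j.$$

We bound the three parts of $\Xi_j$. Since $2^{j_*}$ is at most a power of $1/h$, we have $\varepsilon+n^{-2}\le C\delta_n2^{-cj}$, with $c$ independent of $\eta$. In case (S), the remaining part of the second term is at most

$$Cv_j^{s-1}h\,r_j^{1/\kappa}\le C\delta_n2^{-j(\gamma/\kappa-s+1)}.$$

Finally, $\sqrt\ell\,h\delta_n^2\asymp\log n$ bounds the third term by $C\delta_n2^{-j(2-\gamma-2\gamma\eta)/4}$.

For small $\eta$, all three bounds remain geometrically summable after multiplication by $r_j^{-2\eta}\asymp2^{2\gamma\eta j}$. By (A.5), $|m(u)-m_0(u)|\le C\delta_n$ for all $u\in\mathcal U\cap[-A,A]$. The Lipschitz bound extends this to $[-A,A]$. ∎

**Proof of Theorem 3.2.** Set $\beta=g=0$. For parts 1 and 2, let $\varphi$ be smooth and supported in $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. The function

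$$m_1(x)=a\,\delta_n\,\varphi((x-u)/h)$$

satisfies C.3 for small $a>0$ and large $n$. We test $m=0$ against $m=m_1$, with the same prior on $\tau$ under both hypotheses. It suffices to show that the total variation distance is eventually at most $1/3$. We use the second moment method; see [11], and [1] for its use with overlapping paths.

The law of $X$ is the same under both hypotheses. Let $\tau$ and $\tau^*$ be independent draws from the posterior given $X$, so that $x=X-\tau$ is a standard Gaussian random walk. Say that they *overlap* at $t$ if both $X_t-\tau(t)$ and $X_t-\tau^*(t)$ are within $h$ of $u$. Let $O$ be the number of overlaps, and put $\lambda=a^2\delta_n^2/\sigma^2$.

The chi-square divergence between the conditional laws of $y$ given $X$ is at most $\mathbb E[e^{\lambda O}-1\mid X]$. Also

$$\mathbb Ee^{\lambda O}=\sum_{k\ge0}(e^\lambda-1)^k\sum_{t_1<\dots<t_k}\mathbb P(\text{overlap at }t_1,\dots,t_k). \tag{B.2}$$

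*Part 1.* Let $M=\lfloor n^{1/4}\rfloor$, and take $\tau$ uniform on the lines $it/(M\sqrt n)$, $1\le i\le M$. Every posterior weight is at most

$$M^{-1}\exp(|X_n|/\sqrt n+1/2)=O_P(1/M).$$

Modify the alternative by removing the signal whenever $\#\{t:|x_t-u|\le h\}>B_1h\sqrt n$. The count has mean at most $Ch\sqrt n$. For large $B_1$, the modification therefore changes the law by at most $1/4$ in total variation.

The terms with $\tau=\tau^*$ now contribute to the conditional divergence at most

$$O_P(1/M)\exp(\lambda B_1h\sqrt n)=O_P(n^{Ca^2B_1-1/4}),$$

which vanishes for small $a$.

Distinct lines overlap only at times $t\le2hM\sqrt n\le n^{3/4}$. Their overlap count is thus at most $\#\{t\le n^{3/4}:|x_t-u|\le h\}$. The expansion (B.2) for this count bounds their expected contribution by $\sum_{k\ge1}(C\lambda hn^{3/8})^k$, which tends to zero.

The conditional divergence tends to zero in probability, and the total variation distance is at most $1/4+o(1)$.

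*Part 2.* Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With independent uniform signs $\omega_j$, take

$$\tau(t)=c'h\sum_{j\ge0}\omega_j\Gamma(t/\ell-j).$$

This lies in $\mathcal T$ for small $c'$, since $\ell(\ell/n)^\alpha\asymp h$.

The posterior factorizes over blocks of length $\ell$. So, given $x$, the pairs $(\omega_j,\omega_j^*)$ are independent. Let $\mathbf d$ and $\mathbf w$ be the vectors of increments of $c'h\Gamma(t/\ell-j)$ and of $x$ in block $j$. With $f$ the logistic function,

$$\mathbb P(\omega_j^*=\omega_j\mid x)=\tfrac12f(2\|\mathbf d\|^2+2\mathbf d^\intercal\mathbf w)+\tfrac12f(2\|\mathbf d\|^2-2\mathbf d^\intercal\mathbf w).$$

This lies in $[1/2,3/4]$, because $f(v)+f(-v)=1$, $0\le f'\le1/4$ and $\|\mathbf d\|\to0$.

By the Kolmogorov–Rogozin inequality [18], a sum of $k$ of the variables $\omega_j-\omega_j^*$ has, given $x$, no atom larger than $C(k+1)^{-1/2}$. An overlap at $t$ requires both $|x_t-u|\le h$ and $|\sum_{j<\lfloor t/\ell\rfloor}(\omega_j-\omega_j^*)|\le C$. With $t_0=0$, the probability in (B.2) is therefore at most

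$$\prod_{i=1}^kCh\,(t_i-t_{i-1})^{-1/2}\{1+(t_i-t_{i-1})/\ell\}^{-1/2}.$$

Summing gives

$$\mathbb Ee^{\lambda O}\le\sum_{k\ge0}(C\lambda h\sqrt\ell\log n)^k\le\sum_{k\ge0}(Ca^2\log^2n)^k.$$

With $a=c/\log n$ and $c$ small, this is at most $1.1$, which suffices.

*Part 3.* The Kullback–Leibler divergence from $(0,0,0,m)$ to $(\tilde\tau,\tilde\beta,0,\tilde m)$ is

$$\tfrac12\sum_t\{\tilde\tau(t)-\tilde\tau(t-1)\}^2+\frac1{2\sigma^2}\sum_t\mathbb E\{m(x_t)-\tilde\beta(t)-\tilde m(x_t-\tilde\tau(t))\}^2. \tag{B.3}$$

Fix a smooth $m$ in the class with compact support away from zero and $m'(u)\ne0$. With $\rho=c\ell_1^{-1/4}$, take

$$\tilde m=m(\cdot+\rho),\qquad \tilde\tau(t)=\rho\,\Gamma(t/\ell_1),\qquad\tilde\beta=0.$$

This trend is admissible for small $c$, because $\ell_1^{-1/4}\asymp\ell_1(\ell_1/n)^\alpha$.

Only times $t\le\ell_1$ contribute to (B.3). The density of $x_t$ is at most $t^{-1/2}$, so (B.3) is at most $C\rho^2\sqrt{\ell_1}=Cc^2$. Since $|\tilde m(u)-m(u)|\asymp\rho$, Pinsker's inequality completes the proof. ∎

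**Proof of Theorem 3.3.** *Part 1.* If $m_0(2u)=2m_0(u)$ for all $u$, then $m_0(u)=2^jm_0(2^{-j}u)\to m_0'(0)u$, so $m_0$ is linear. For a nonlinear $m_0$ we can therefore choose bounded $u\in\mathcal U$ with $|m_0(2u)-2m_0(u)|\ge c$.

Take $\theta=\widehat\theta$ in the comparison of Appendix A, with $B$ large. By (A.5), $|G(u)-G(0)|\ge c/2$. The function $G$ is $2L$-Lipschitz. Hence, for a small constant $v$, the function $G_v=\phi_v*G$ satisfies $|G_v(u)-G_v(0)|\ge c/4$. It follows that $\|G_v'\|_v$ is bounded below.

Apply (A.8) with this $v$, with $k=\ell_1$ and with $r=r_0$. Since $\varrho(\ell_1)\le C\ell_1^{-1/4}$,

$$\min(w,v)\le C\big(\varepsilon+\ell_1^{-1/4}\sqrt{\log n}\big),\qquad w=\sup_{[0,r_0\ell_1]}|\Delta|. \tag{B.4}$$

First use the resolution (B.1). Condition (A.7) holds because $b=o(\sqrt\ell)$ and $\sqrt\ell=o(\ell_1)$. Thus $w\to0$. As $\Delta$ is a polynomial, $|\Delta'|\le1/\ell_1$ on $[0,\ell_1]$.

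Now use the resolution

$$\varepsilon=\ell_1^{-1/4},\qquad b=\lceil\sqrt{\ell_1}\rceil,\qquad V=\ell_1^{1/8}.$$

Condition C.4 gives (A.1), and the bound just obtained gives (A.6) and (A.7). So (B.4) yields $w\le C\ell_1^{-1/4}\sqrt{\log n}$.

Consequently $\sup_{[0,\ell_1]}|\Delta|\le Cw$ and $|\Delta'(0)|\le Cw/\ell_1$. Both assertions follow from (2.2) and $|\tau'(0)-P_\tau'(0)|\le n^{-2}$.

*Parts 2 and 3.* Write $m_0(x)=\vartheta x+m_1(x)$ with $m_1'\in L^2$. In case (P), let $\Gamma(r)=r$. In case (S), let $\Gamma$ be smooth, with $\Gamma(0)=0$, $\Gamma'(0)=1$ and $\Gamma=0$ on $[1,\infty)$. Take

$$\tilde\tau(t)=\rho\,\Gamma(t/k),\qquad\tilde\beta=\vartheta\tilde\tau,\qquad\tilde m=m_0.$$

In case (S) these are admissible when $\rho\le ck(k/n)^\alpha$. The linear part cancels in (B.3), which is at most

$$C\rho^2\Big(\frac1k+\sqrt k\int (m_1')^2\Big).$$

The trends differ by order $\rho$ on $[0,k]$, and their derivatives at zero differ by $\rho/k$. For part 2, take $k=\ell_1$ and $\rho=ck^{-1/4}$. For part 3, where $m_1=0$, take $k=\ell_0$ and $\rho=c\sqrt k$. Pinsker's inequality gives both claims. ∎

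**Proof of Proposition 3.1.** We have $\check x_t=x_t-tx_n/n$. Given $x_t$, it is normal with standard deviation $t\sqrt{n-t}/n$. Since $m$ is integrable,

$$\mathbb E\sum_t\mathcal K\Big(\frac{\check x_t-u}{h_0}\Big)|m(x_t)|\le C\sum_tt^{-1/2}\min\Big(1,\frac{h_0n}{t\sqrt{n-t}}\Big)\le C(h_0\sqrt n)^{1/2}.$$

By Theorem 2.1 of [23], $(h_0\sqrt n)^{-1}\sum_{t\le n/2}\mathcal K((x_t-u)/h_0)$ converges in distribution to a positive multiple of a Brownian local time, which is almost surely positive.

The law of $(\check x_t)_{t\le n/2}$ has density at most $\sqrt2$ relative to that of $(x_t)_{t\le n/2}$. So the reciprocal of the denominator of $\check m(u;\check x)$ is $O_P(1/(h_0\sqrt n))$. The signal and noise contributions are then both $O_P((h_0\sqrt n)^{-1/2})$. ∎

**Proof of Corollary 3.1.** By Theorem 3.3, with arbitrarily high probability $\widehat x_t=x_t+Q(t)$ for a polynomial $Q$ with $\sup_{[0,n]}|Q|\le\rho:=Cn^{-1/4}\sqrt{\log n}$.

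Let $W_t(Q)$ be the normalized kernel weights. They sum to one and vanish unless $|x_t-u|\le2h_0$, which happens at $O_P(h_0\sqrt n)$ times. By the local time limit just quoted, they are Lipschitz in $Q$ with constant $O_P(1/(h_0^2\sqrt n))$.

Since $m(x_t)-m(u)=O(h_0)$ at those times, the signal term changes by $O_P(\rho)$.

The vector $W(Q)-W(0)$ has norm $O_P((\rho/h_0)(h_0\sqrt n)^{-1/2})$, uniformly in $Q$. A union bound over an $n^{-3}$-net of polynomials shows that the noise term changes by at most this quantity times $C\sqrt{\log n}$.

The bandwidth conditions make both changes $o_P((h_0\sqrt n)^{-1/2})$. ∎

## C Proofs of the lemmas

We use three standard facts.

**(F1)** By Stone's local limit theorem [21], every interval $U$ of length at least $c_0/4$ satisfies $\mathbb P(S_k\in U)\le C|U|/\sqrt k$. If $U\subset[-M\sqrt k,M\sqrt k]$ and $k$ is large, then also $\mathbb P(S_k\in U)\ge c_M|U|/\sqrt k$.

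**(F2)** Suppose that events $E_1,\dots,E_N$ satisfy $\mathbb P(E_i)\ge c/\sqrt N$, and $\mathbb P(E_j\mid E_i)\le C/\sqrt{j-i}$ for $i<j$. The number $Z$ that occur has $\mathbb EZ\ge c\sqrt N$ and $\mathbb EZ^2\le C'(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge c\sqrt N/2$ with probability bounded below.

**(F3)** For adapted events $E_i$ with one-step conditional probabilities $p_i$,

$$\mathbb P\Big(\sum_i1_{E_i}\le\tfrac12\sum_ip_i-x\Big)\le e^{-x},$$

because $\exp(\tfrac12\sum p_i-\sum1_{E_i})$ is a supermartingale. In particular, suppose that successive trials each succeed with conditional probability at least $c$. The probability that $N$ trials take place and fewer than $cN/4$ succeed is at most $e^{-cN/4}$.

**Proof of Lemma A.1.** (1) Consider one of the $2K$ parts of the cell, and suppose that $S$ starts it within $M\sqrt b$ of $a$. Look at the multiples of $\lceil V^2\rceil$ in its middle third. By (F1) and (F2), with probability at least $c_M$ we have $|S_t-a|\le V$ at $c_M\sqrt b/V$ or more of these times.

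Fix a grid interval that meets $[a-3V,a+3V]$. Each such time starts a trial of length $\lceil V^2\rceil$. By (F1) and (F2) again, a trial produces at least $cV$ visits to the interval with conditional probability at least $c$.

By (F3) and a union bound, all the relevant grid intervals receive $c_M'\sqrt b$ visits, except on an event of probability at most $CV\exp(-c\sqrt b/V)\to0$.

By Chebyshev's inequality, for large $M'$ the walk ends the part within $M'\sqrt b$ of $a$, except with probability $c_M/4$. Iterating over the $2K$ parts proves (1).

(2) Fix a sub-box $I'\times J\times J'$. For $t$ in the first half of $I'$, let

$$p_t=\mathbb P(x_{t+q}\in J,\ z_{t+q}\in J'\mid\mathcal F_t).$$

Apply (F3), with $x=\log^2n$, along each residue class modulo $q$. Take a union bound over the polynomially many sub-boxes with $|x|\le2n$. With probability tending to one, each of them contains at least $\frac12\sum p_t-q\log^2n$ points.

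If the cell is full, $S_t$ is within $c_0\sqrt q/2$ of the midpoint of $J$ at $c\sqrt{qb}$ or more of these times. On $\bigcap\Omega_t$, Condition A.3 then gives $\sum p_t\ge c\sqrt b\,|J||J'|$. By (A.1), this dominates $q\log^2n$. ∎

**Proof of Lemma A.2.** *Step 1: local time on polynomial curves.* Let $W$ be a Brownian motion with the variance of $\xi_1$. For a polynomial $Q$ of degree at most $p$, let $\mathcal L^Q_t$ be the occupation density of $W+Q$ at zero up to time $t\le1$. Such local times are studied in [2]. Write $|Q|_\infty$ for the supremum on $[0,1]$.

We claim that there is a version such that, for $|Q|_\infty,|Q^*|_\infty\le1$,

$$|\mathcal L^Q_t-\mathcal L^{Q^*}_{t^*}|\le H\big(|t-t^*|^{1/3}+|Q-Q^*|_\infty^{1/3}\big),\qquad\mathbb EH<\infty. \tag{C.1}$$

The argument is that of [20, Chapter VI]. Put $\rho=|Q-Q^*|_\infty$. The signs in the two Tanaka formulas differ only when $|W+Q|\le\rho$. By the bound on the Gaussian density, the time spent there has $j$th moment at most $j!(C\rho)^j$.

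The Burkholder–Davis–Gundy inequality bounds every $L^j$ norm of the difference by $C_j(\rho^{1/2}+|t-t^*|^{1/2})$. Kolmogorov's criterion gives (C.1). By continuity, the occupation formula holds for all $Q$ simultaneously.

For small $\vartheta$, we have $\mathcal L_1^0\ge\vartheta$ and $H\le1/\vartheta$ except with probability $C\vartheta$. On this event, divide $[0,1]$ into $M=\lceil\vartheta^{-9}\rceil$ equal intervals. Each has $\mathcal L^0$-mass at most $\vartheta^2$.

Call an interval *heavy* if its mass is at least $\vartheta/(2M)$. The heavy intervals carry total mass at least $\vartheta/2$, so there are at least $1/(2\vartheta)\ge3p$ of them. By (C.1), every heavy interval has $\mathcal L^Q$-mass at least $\vartheta^{11}$ whenever $|Q|_\infty\le\vartheta^{36}$.

*Step 2: visits of the walk.* By the strong approximation of [14], $S$ can be coupled with $W$ so that $\sup_{t\le n}|S_{\lfloor t\rfloor}-W_t|\le\sqrt b/4$ with probability tending to one. The coupling is used only to bound the probability of an event defined by $S$.

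For each $r$, apply Step 1 to $W$ rescaled from $[0,rk]$, with $\vartheta=r^{\eta/(100p)}$. The exceptional probabilities have a small sum when $r_0$ is small.

Let $f$ be either $0$ or $\Delta$. Since $T/(rk)\le\vartheta^{100}$, the rescaled curves $f-a$ with $|a|\le\sqrt T/2$ have supremum at most $\vartheta^{36}$. By the occupation formula, every heavy interval $I\subset[0,rk]$ contains at least $\vartheta^{11}\sqrt{rkT}-2$ integers $t$ with

$$|S_t+f(t)|\le\sqrt T. \tag{C.2}$$

*Step 3: trials.* In each of the $M$ intervals, start a trial at the first time satisfying (C.2). Start the next at the first such time at least $4T$ later, and so on. Use only trials whose $4T$ periods lie in the interval. By Step 2, a heavy interval has at least

$$N=\lceil\vartheta^{12}\sqrt{rk/T}\rceil\ge(rk/T)^{1/4}$$

trials.

A trial that starts at $t_0$ succeeds if each of $[t_0,t_0+T]$ and $[t_0+2T,t_0+3T]$ contains at least $c\sqrt{T/b}$ cells that are full at level $-f$, evaluated at their left endpoints.

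We show that the conditional probability of success is bounded below. For each cell in the second half of the first period, consider the event that it starts within $\sqrt b$ of its level and is full there. The curve $f$ moves by $O(\sqrt T)$ during the trial. By (F1) and Lemma A.1(1), these events satisfy the conditions of (F2).

Chebyshev's inequality keeps the walk within $C\sqrt T$ of the curve at $t_0+2T$, at the cost of half the resulting probability. The same argument then applies to the second period.

By (F3), the probability that $N$ trials take place and fewer than $cN$ succeed is at most $\exp(-c(rk/T)^{1/4})$. For $f=0$, summing over intervals, $T$ and $r$ gives at most

$$\sum_rCr^{-\eta}\exp(-cr^{-\eta/4}),$$

which is small when $r_0$ is small. For $f=\Delta$ and $T\le rk/\log^8n$, each bound is at most $\exp(-c\log^2n)$. We may then also sum over $\mathcal D$.

Within each successful trial, pair cells from the first period with cells from the second. Every heavy interval contains at least

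$$c\vartheta^{12}\sqrt{rk/b}\ge r^\eta\sqrt{rk/b}$$

disjoint pairs, with $T\le t'-t\le3T$.

*Step 4: the change in $\Delta$.* We may assume that $\Delta\ne0$. Its derivative has at most $p-1$ complex roots. Among $3p$ heavy intervals, one is at distance at least its own length from the real part of every root.

On that interval $\Delta'$ has constant sign, and factoring it gives

$$|\Delta'|\ge(1+M)^{1-p}\sup_{[0,rk]}|\Delta'|\ge r^\eta w/(rk).$$

Markov's inequality gives $|\Delta'|\le2p^2w/(rk)$. Together these yield (A.2). ∎

**Proof of Lemma A.3.** Convolution with $v^{-1}\varphi(\cdot/v)$ is bounded in $\|\cdot\|_v$, uniformly over bounded sets of Schwartz functions $\varphi$.

The function $df'$ is obtained from $f(\cdot+d)-f$ by the Fourier multiplier

$$\widehat\phi(v\omega/2)\,\frac{id\omega}{e^{id\omega}-1}.$$

On its support $|d\omega|\le2<2\pi$. As a function of $v\omega$, it therefore has uniformly bounded support and derivatives. This gives the first claim.

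For the second, use $1/(i\omega)$ times a smooth compactly supported function of $v\omega$ that equals one on the spectrum and vanishes near zero. ∎

**Proof of Lemma A.4.** Define

$$\Psi(t,x,z)=\sum_i\pi_i\{\beta_i(t)+g_i(z)+m_i(x+\tau_0(t)-\tau_i(t))\}-\sum_i\tilde\pi_i\{\tilde\beta_i(t)+\tilde g_i(z)+\tilde m_i(x+\tau_0(t)-\tilde\tau_i(t))\}.$$

Then $F_t-\tilde F_t=\Psi(t,x_t,z_t)$.

By (2.2) and (A.6), the functions $\tau_0-\tau_i$ and $\tau_0-\tilde\tau_i-\Delta$ vary by $O(\varepsilon)$ on a cell. The trends $\beta_i$ and $\tilde\beta_i$ are within $O(\varepsilon)$ of polynomials of degree $p$ there, and $\Delta$ varies by $O(\varepsilon^{1/s})$.

The Lipschitz bound and Taylor's formula now show that, on each box, $\Psi$ is within $C\varepsilon$ of a polynomial of degree at most $p\lceil s\rceil+\lceil s_g\rceil$. By the choice of $K$ and Lemma A.1(2), every box over $I$ that meets $\{|x-a|\le2V\}$ satisfies

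$$\big(\sup_{\rm box}|\Psi|-C\varepsilon\big)_+^2\ \varepsilon^{1/s+1/s_g}\le\frac C{\sqrt b}\sum_{(t',x_{t'},z_{t'})\in{\rm box}}\Psi(t',x_{t'},z_{t'})^2.$$

The difference $D(x)=\Psi(t,x+u,z)-\Psi(t,x,z)$ contains neither the $\beta$ terms nor the $g$ terms, and $|D|\le2LA$. Summing over boxes gives

$$\int_{|x-a|\le V}(|D(x)|-C\varepsilon)_+^2\,dx\le C\mathcal E_I/\sqrt b.$$

For $|x-a|\le V/2$, the Cauchy–Schwarz inequality and the decay of $\chi_v$ give

$$|\chi_v*D(x)|\le C\varepsilon+C\{\mathcal E_I/(v\sqrt b)\}^{1/2}+C(v/V)^{N_0}.$$

For the other $x$, the weight of the norm centred at $a'$ is at most $C(v/V)^{N_0}$. By (A.6), $(v/V)^{N_0}\le1/n\le\varepsilon$.

Finally, $D$ is obtained from $G-\tilde G(\cdot+\Delta(t))$ by translating each summand by at most $2\varrho(t)$. After convolution with $\chi_v$, each summand has derivative at most $C\Lambda_v$. For $\psi_v$ this uses the vanishing of all its moments. The translations thus contribute at most $C\Lambda_v\varrho(t)$. ∎

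**Proof of Lemma A.5.** Let $T$ be the largest member of $\{4b,8b,\dots\}$ not exceeding $T_*$. For every pair in Lemma A.2, the shift $d=\Delta(t')-\Delta(t)$ satisfies

$$cr^{2\eta}\min(w,v)\le|d|\le v. \tag{C.3}$$

The pairs are disjoint. By (A.4), one of the pairs at level zero has

$$\mathcal E_I+\mathcal E_{I'}\le\frac{C\log n}{r^\eta\sqrt{rk/b}}.$$

Lemma A.4 with $a'=0$ gives

$$\|G_v-\tilde G_v(\cdot+\Delta(t))\|_v+\|G_v-\tilde G_v(\cdot+\Delta(t'))\|_v\le C\,\Xi. \tag{C.4}$$

Translate the second difference by $-d$ and subtract it from the first. The function $\tilde G_v$ cancels, leaving $\|G_v-G_v(\cdot-d)\|_v\le C\,\Xi$. Lemma A.3 and (C.3) give the bound for $G_v'$ in (A.8).

For $\tilde G_v'$, we need a pair with

$$\|G_v(\cdot-\Delta(t))-\tilde G_v\|_v+\|G_v(\cdot-\Delta(t'))-\tilde G_v\|_v\le C\,\Xi.$$

If $w\le V/4$, use the same pair, with $a'=-\Delta(t)$ and $a'=-\Delta(t')$. If $w>V/4$, then $T\le Crkv/V\le rk/\log^8n$, so we may select the pair from Lemma A.2(2) in the same way. This time $G_v$ cancels, and Lemma A.3 completes the proof of (A.8).

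If $w\le v$, then (C.4) and (A.8) give

$$|G_v(0)-\tilde G_v(0)|\le|G_v(0)-G_v(-\Delta(t))|+|G_v(-\Delta(t))-\tilde G_v(0)|\le Cw\|G_v'\|_v+C\,\Xi\le Cr^{-2\eta}\,\Xi.$$

If $w>v$ and $\chi_v=\psi_v$, the second part of Lemma A.3 and (A.8) bound each of $|G_v(0)|$ and $|\tilde G_v(0)|$ by $Cr^{-2\eta}\,\Xi$. This proves (A.9). ∎

## References

[1] Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*, 36:1726–1757.

[2] Bass, R. F. and Burdzy, K. (2001). The supremum of Brownian local times on Hölder curves. *Annales de l'Institut Henri Poincaré (B)*, 37:627–642.

[3] Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32:552–576.

[4] Chang, Y., Park, J. Y., and Phillips, P. C. B. (2001). Nonlinear econometric models with cointegrated and deterministically trending regressors. *Econometrics Journal*, 4:1–36.

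[5] Dong, C., Gao, J., and Tjøstheim, D. (2016). Estimation for single-index and partially linear single-index integrated models. *Annals of Statistics*, 44:425–453.

[6] Dong, C. and Linton, O. (2017). Additive nonparametric models with time variable and both stationary and nonstationary regressors. cemmap working paper CWP59/17. Published in *Journal of Econometrics* (2018), 207:212–236.

[7] Dong, C., Linton, O., and Peng, B. (2021). A weighted sieve estimator for nonparametric time series models with nonstationary variables. *Journal of Econometrics*, 222:909–932.

[8] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

[9] Duffy, J. A. (2015). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. arXiv:1505.01787.

[10] Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica*, 1:387–401.

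[11] Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[12] Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

[13] Karlsen, H. A., Myklebust, T., and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics*, 35:252–299.

[14] Komlós, J., Major, P., and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34:33–58.

[15] Lin, Y. and Reuvers, H. (2020). Cointegrating polynomial regressions with power law trends: Environmental Kuznets curve or omitted time effects? arXiv:2009.02262.

[16] Mammen, E., Rothe, C., and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics*, 40:1132–1170.

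[17] Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. *Econometrica*, 69:117–161.

[18] Petrov, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press, Oxford.

[19] Phillips, P. C. B. (1998). New tools for understanding spurious regressions. *Econometrica*, 66:1299–1325.

[20] Revuz, D. and Yor, M. (2005). *Continuous Martingales and Brownian Motion.* Springer, Berlin.

[21] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, 36:546–551.

[22] Triebel, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.

[23] Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. *Econometric Theory*, 25:710–738.

[24] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774.
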